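# Crosscorrelograms of LIF neurons with slow synapses and almost common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adiabatic theory of two leaky integrate-and-fire (LIF) neurons treats their firing phases as independent. We ask how much independent noise this requires. We consider two identical neurons without refractory period, driven by Ornstein–Uhlenbeck currents of fixed mean and variance with common fraction $c$. We prove that, as $\tau_s/\tau_m\to\infty$, the answer is governed by $s=\sqrt{2(1-c)}\,\tau_s/\tau_m$. The adiabatic values of the crosscorrelogram at lags of order $\tau_m$, and of $1-\rho$, where $\rho$ is the spike count correlation, are asymptotically exact if and only if $s\to\infty$. For finite positive $s$ we obtain both limits from one diffusion for the phase difference, which restarts with every burst. The central peak, measured with a triangular bin, and $1-\rho$ are then strictly larger than their adiabatic values.

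---

Shared input can correlate two neurons by modulating their rates together, and also by aligning their individual spikes. When the synaptic time constant $\tau_s$ is long compared with the membrane time constant $\tau_m$, the adiabatic theory of Moreno-Bote and Parga [1,2] describes the first effect. It omits the second, because it randomizes the two firing phases independently. In the simulations of [1], the central peak of the crosscorrelation function (CCF) is typically higher than predicted. The correlation coefficient $\rho$ also departs from the theory when much of the noise is common.

Later refinements of the slow-noise theory concern single cells [3]. Pairs have been treated by linear response [4], by eigenfunction expansions for white noise [5], and in threshold models without reset [6]. Closest to our problem is the theory of phase oscillators with weak common white noise, where averaging gives a diffusion for the phase difference [7] and formulas for $\rho$ [8]. Those oscillators have a fixed frequency. A LIF neuron with slow synapses has a random frequency that repeatedly falls to zero, and the phase description is singular whenever it does.

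In this Letter we locate the transition between rate correlation and spike alignment, at $1-c\asymp(\tau_m/\tau_s)^2$, and solve the model across it in the limit $\tau_s/\tau_m\to\infty$. We first find the limiting phase difference and the difference between the numbers of spikes in each burst. From these we obtain the CCF and $\rho$. The results hold in both the sub- and suprathreshold regimes and do not assume weak noise.

**The neurons and their inputs.** Time is measured in units of $\tau_s$, and $\alpha=\tau_m/\tau_s\le1$. A neuron with input $z$ obeys

$$\alpha\dot v=-v+z. \tag{1}$$

It fires at $v=\theta$ and is reset to $r=\theta-a$, with $a>0$. In the notation of [1], $\theta=\hat\Theta/\gamma$ and $r=\hat H/\gamma$. We keep both fixed, as in the expansion used there. Constants $C$ depend only on $\theta$ and $r$.

Let $Z$ and $X$ be independent stationary Ornstein–Uhlenbeck (OU) processes with the same law, $dZ=-Z\,dt+\sqrt2\,dW$. The two neurons start from reset and receive

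$$z^\pm=\sqrt{\tfrac{1+c}2}\,Z\pm\sqrt{\tfrac{1-c}2}\,X,\qquad 0\le c\le1 .$$

Thus $z^+-z^-=\alpha sX$, with $s=\sqrt{2(1-c)}/\alpha$.

In units of $\tau_m$, a constant input $z>\theta$ gives the period and rate

$$T(z)=\ln\frac{z-r}{z-\theta},\qquad f(z)=\frac1{T(z)} .$$

We set $f=0$ for $z\le\theta$. This function is absolutely continuous. Its derivative is integrable near $\theta$ and bounded at infinity, so $Ef'(Z_0)<\infty$.

**Comparison of spike counts.** Let $N$ be the spike count and $U=v+aN$. Then $U$ is continuous, $\alpha\dot U=-U+aN+z$, and $N$ increases when $U$ reaches $\theta+aN$. We use five deterministic facts. The first is a form of the known monotonicity of LIF dynamics [9].

(a) *If $z\le z'$, the pair of inequalities $N\le N'$, $U\le U'$ is preserved.* Indeed, $U\le U'$ persists while $N\le N'$, and when $N=N'$ the first neuron cannot fire before the second. Adding an integer to $N'$ shows that, for any initial voltages and counts starting at zero, $N-N'\le1+|v_0-v_0'|/a$.

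(b) For a neuron started from reset, $(r-v)^+$ is at most the result of passing $(r-z)^+$ through the linear filter (1). The voltages of our neurons therefore have moments bounded uniformly in time and $\alpha$. On bounded intervals they are almost surely bounded, uniformly in $\alpha$ and the starting time. An interval of length $\ell$ contains at most $1+\ell\sup(z-r)^+/(a\alpha)$ spikes.

(c) If the inputs converge uniformly to a continuous $z$ as $\alpha\to0$, then $\alpha N_t$ and $\alpha U_t/a$ converge to $\int_0^tf(z)$. This follows from (a) by bracketing $z$ with step functions.

(d) Suppose $Z_0<\theta$. Take two neurons with bounded initial voltages and inputs $Z+O(\alpha)$, one input exceeding the other by at least $\delta\alpha$, with $\delta>0$ fixed. For small $\alpha$ they become ordered as in (a) before either fires, because the initial voltages are forgotten as $e^{-t/\alpha}$.

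(e) The quantity $m=(|v-v'|-a)^+$ does not increase at spikes, and $\alpha\dot m\le-m+|z-z'|$ between them. Hence $m\le\max(m_0,\sup|z-z'|)$. Integrating this differential inequality and $\alpha(\dot U-\dot U')=z-z'-(v-v')$ gives

$$|N_t-N_t'|+|v_t-v_t'|\le C\Big(1+|v_0-v_0'|+\frac1\alpha\int_0^t(1+|z-z'|)\Big). \tag{2}$$

The next estimate controls all threshold crossings of the current at once. It averages a monotone count over a shift of the noise, an idea familiar from Wegner's estimate [10].

*Lemma 1. Let $n(z)$ be $N_t$ or $U_t/a$ for a neuron started from reset at time $0$. Let $b$ be bounded and piecewise continuous, $p\ge0$ smooth, and $\mathcal K\subset C[0,t]$ compact. Then*

$$\limsup_{\alpha\to0}E\big[n(Z+\alpha b+\alpha p)-n(Z+\alpha b-\alpha p);\,Z\in\mathcal K\big]\le2E\Big[\int_0^tf'(Z)p;\,Z\in\mathcal K\Big].$$

*Proof.* The Cameron–Martin formula gives $EF(Z)=E[F(Z+gp)L_g]$, with $L_g=\exp(-g\,l(Z)-g^2\|p\|^2/2)$. The linear functional $l$ is continuous on $C[0,t]$ because $p$ is smooth. Apply this formula to the expectation on the left and average over $g\in[0,\lambda]$.

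By (a), $h(g)=n(Z+\alpha b+gp)$ is nondecreasing, so

$$\int_0^\lambda[h(g+\alpha)-h(g-\alpha)]\,dg\le2\alpha\,[h(\lambda+\alpha)-h(-\alpha)].$$

By (b) and (c), the upper limit is therefore at most

$$E\Big[\sup_{0\le g\le\lambda}L_g\cdot\frac2\lambda\int_0^t\big(f(Z+\lambda p)-f(Z)\big);\;Z\in\mathcal K-[0,\lambda]p\Big].$$

As $\lambda\downarrow0$, these compact sets decrease to $\mathcal K$, and the supremum tends to $1$ uniformly on them. The difference quotient converges in mean to $\int f'(Z)p$, by the properties of $f'$ and the Gaussian density of $Z_u$. ∎

**The phase difference.** While $Z>\theta$, define the phase by

$$\Phi=N+\varphi(v,Z),\qquad\varphi(v,z)=\frac1{T(z)}\ln\frac{z-r}{z-v}.$$

It is continuous across spikes. At a fixed time with $Z>\theta$, the voltage lies in $[r,\theta)$ for small $\alpha$. Then $N=\lfloor\Phi\rfloor$, and $\Phi$ is an increasing Lipschitz function of $U$.

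Expressed in terms of $\varphi\in[0,1]$, the derivative $\partial_z\varphi$ is

$$R(z,\varphi)=\frac{\varphi(e^T-1)-(e^{\varphi T}-1)}{T\,(z-r)} .$$

It vanishes at both ends, and we extend it periodically. Put

$$\sigma^2(z,y)=2\int_0^1[R(z,\varphi+y)-R(z,\varphi)]^2d\varphi=4T^4f'^2\sum_{k\ge1}\frac{\sin^2\pi ky}{\pi^2k^2(T^2+4\pi^2k^2)},$$

where the second form is Parseval's identity. The function $\sigma\ge0$ vanishes at integer $y$ and is Lipschitz in $y$, locally uniformly in $z>\theta$.

For inputs $Z+\alpha b^\pm$, with $b^\pm$ continuous and deterministic and $b=b^+-b^-$, the limiting equation is

$$dY=f'(Z)\,b\,dt+\sigma(Z,Y)\,dB. \tag{3}$$

The drift is the difference of the adiabatic rates. The noise term comes from the common current, whose small fluctuations within each interspike interval add up to an effect of order one.

*Lemma 2. Let two neurons with bounded voltages receive $Z+\alpha b^\pm$ on a closed interval $I$, from states determined by the past. On the event that $Z>\theta$ on $I$ and both voltages start in $[r,\theta)$, the increments of $\Phi^+-\Phi^-$ are tight as $\alpha\to0$. Every limit solves (3), with $B$ a Brownian motion independent of $Z$ and of any jointly converging variables determined before $I$.*

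*Proof.* Stop when $Z$ leaves a compact subinterval of $(\theta,\infty)$, to be enlarged afterwards. Itô's formula gives

$$d\Phi^\pm=\alpha^{-1}f(Z)\,dt+\big[b^\pm\partial_v\varphi+(\partial_z^2-Z\partial_z)\varphi\big]dt+\sqrt2\,R(Z,\Phi^\pm)\,dW .$$

All coefficients but the first are bounded, which gives tightness.

Over a window of length $\alpha L$, the variables $Z$ and $\Phi^+-\Phi^-$ change by $o(1)$, while $\Phi^-$ advances at speed $f(Z)/\alpha$ up to an error $o(1)$. These estimates hold in mean square, uniformly over windows. Let $\alpha\to0$ and then $L\to\infty$. In time integrals, any continuous periodic function of the phases can then be replaced by its average over $\Phi^-$ at fixed difference. Bracketing extends this to $\partial_v\varphi$, which has one jump per period.

The average of $\partial_v\varphi=e^{\varphi T}/(T(z-r))$ is $f'(z)$, and the other drift terms cancel in the difference. The limiting martingale part $M$ has $d\langle M\rangle=\sigma^2dt$. It has $\langle M,W\rangle=0$, because $R(z,\varphi+y)-R(z,\varphi)$ has mean zero in $\varphi$. By martingale representation and Lévy's theorem [11], $M=\int\sigma\,dB$, with $(W,B)$ a planar Brownian motion in an extension of the limiting filtration. This gives the independence. ∎

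We also need to know when a phase is uniformly distributed. Fix a time $u$ and a smooth $p\ge0$ of integral one, supported in $(u-\delta,u)$. A *kick* is a deterministic shift of the Gaussian inputs that replaces $Z$ by $Z+\alpha gp$.

*Lemma 3. Let a neuron with bounded voltage receive $Z+\alpha b$ on an interval ending at $u$. Suppose that, for each $g$ and $p$, the kick changes the joint law of the inputs by $o(1)$ in total variation. Let $F_\alpha$ be uniformly bounded variables whose change under the kick tends to zero in probability as $\alpha\to0$ and then $\delta\to0$. Then, for every integer $k\ne0$,*

$$E[F_\alpha e^{2\pi ik\Phi_u};\,Z_u>\theta]\to0 .$$

*Proof.* Apply Lemma 2 to the kicked and unkicked neurons. In the stated order of limits, the kick advances $\Phi_u$ by $gf'(Z_u)+o(1)$. Hence, for each $g$ and each $\zeta\in C_c(\theta,\infty)$,

$$E\big[F_\alpha\,\zeta(Z_u)\,e^{2\pi ik\Phi_u}\big(1-e^{2\pi ikgf'(Z_u)}\big)\big]\to0 .$$

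Average over $g\in[0,G]$ and let $G\to\infty$, using $f'>0$. Then let $\zeta$ increase to $1$. ∎

**The solution across bursts.** Condition on $Z$, and let $e=(\gamma,d)$ be one of its excursions above $\theta$. Write $\beta=f'(Z)b$, which is integrable on $e$.

Since $\sigma$ is Lipschitz and vanishes at the integers, the occupation formula shows that a solution of (3) has no local time on either side of an integer. Likewise, the difference of two solutions has none at zero. If $Y^u$ starts from $0$ at time $u\in e$, Tanaka's formula [11] therefore gives

$$E|Y^u_t|\le\int_u^t|\beta|,\qquad E|Y^u_t-Y^{u'}_t|\le\int_u^{u'}|\beta|\qquad(u<u'<t).$$

As $u\downarrow\gamma$, these solutions converge in mean to a solution $Y$ on $e$, with

$$E|Y_t|\le\int_\gamma^t|\beta|. \tag{4}$$

This defines $Y$ on every excursion.

Let $\{y\}$ be the fractional part and $q(y)=\{y\}(1-\{y\})$. The Itô–Tanaka formula gives

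$$Eq(Y_t)+E\int_\gamma^t\sigma^2=\int_\gamma^t\beta\,E[1-2\{Y\}].$$

So the martingale part of $Y$ is bounded in $L^2$, and $Y_{d-}$ exists in $L^2$. Define $K_e=\lfloor Y_{d-}+\omega_e\rfloor$, with independent variables $\omega_e$ uniform on $[0,1]$. This rounding is unbiased and adds variance $q(Y_{d-})$. Thus the $K_e$ are conditionally independent, with conditional moments

$$EK_e=\int_e\beta,\qquad E|K_e|\le\int_e|\beta|,\qquad\operatorname{Var}K_e=\int_e\beta\,E[1-2\{Y\}]. \tag{5}$$

On a finite interval $[0,t]$, we use the same construction with the first and last excursions cut at $0$ and $t$.

*Proposition. Let two neurons start from reset at time $0$ and receive $Z+\alpha(b^\pm+o(1))$, where the error is almost surely uniform on $[0,t]$. As $\alpha\to0$, jointly with $Z$ and in law,*

$$N_t^+-N_t^-\to\sum_eK_e .$$

*On $\{Z_t>\theta\}$, the pair $(\Phi_t^+-\Phi_t^-,\Phi_t^-)$ converges modulo $1$ to $(Y_t,\omega)$, with $\omega$ uniform and independent of $(Z,Y)$. On $\{Z_0<\theta\}$, the same conclusions hold for any almost surely bounded initial voltages.*

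*Proof.* We first switch off the perturbations near threshold, and then remove this cutoff.

*Step 1.* Fix closed intervals $I_i=[u_i,u_i']$ and times $w_i$, ordered as $0<I_1<w_1<I_2<\cdots$. The list is finite, and its last element is either the time $t$ or an interval ending at $t$. Work on the open set of paths with $Z>\theta$ on every $I_i$ and $Z_{w_i}<\theta$ for every $i$.

Let $\chi$ be the indicator of $\bigcup I_i$. Consider neurons started from reset with inputs $Z+\alpha\chi b^\pm$. They coincide until $u_1$.

Suppose inductively that their phase difference at $u_i$ is an integer plus $o(1)$. By Lemma 2, its increment over $I_i$ converges to $Y^{u_i}_{u_i'}$, driven by noise independent of $Z$ and of the earlier variables.

On $[u_i',w_i]$ the two inputs agree. By (a), the count at $w_i$ is a nondecreasing integer-valued function of the phase $\Phi$ at $u_i'$, and it increases by one when $\Phi$ does. Apart from its jump points it therefore equals $\lfloor\Phi+\xi_i\rfloor$, where $\xi_i$ depends only on $\alpha$ and on $Z$ in $[u_i',w_i]$. The count difference at $w_i$ is consequently

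$$\big\lfloor\Phi^+_{u_i'}-\Phi^-_{u_i'}+\omega_i\big\rfloor,\qquad\omega_i=\{\Phi^-_{u_i'}+\xi_i\}.$$

A kick of $Z$ just before $u_i'$ changes its law by $O(\alpha)$. It leaves $\xi_i$ and the earlier variables unchanged. It changes the phase difference negligibly, since by Lemma 2 that difference is almost constant during the kick. Apply Lemma 3, with $F_\alpha$ equal to $e^{2\pi ik\xi_i}$ times a test function of $Z$, the earlier variables and the phase difference. It shows that $\omega_i$ becomes uniform and independent of all these. In particular, the jump points have vanishing probability. If $u_i'=t$, the same argument applies with $\xi_i=0$.

Now count spikes from $w_i$. By (d), both neurons are bracketed at $u_{i+1}$ by neurons restarted from reset at $w_i$ with inputs $Z\pm\alpha\delta$. By Lemma 1, the gap in $U$ between these tends to zero in probability as $\alpha\to0$ and then $\delta\to0$. The phase difference at $u_{i+1}$ thus equals the count difference at $w_i$ plus $o(1)$.

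This closes the induction. The proposition holds for the cut-off neurons, with the intervals $I_i$ in place of the excursions.

*Step 2.* Fix $\kappa>0$. For almost every $Z$ we have $\int_0^tf'(Z)<\infty$. We can therefore choose a list as in Step 1, nearly filling finitely many excursions, and a smooth $p$, such that:

- $\inf\,[p-(1-\chi)|b^\pm|]>0$ and $\int_0^tf'(Z)p\le\kappa$;
- replacing the excursions by the $I_i$ changes $\sum K_e$ and $Y_t$ by at most $\kappa$ in conditional mean.

The second condition is attainable by (5) and the convergence in mean used to construct $Y$.

These choices can be made from a countable family. Hence there are finitely many disjoint compact sets of paths, of total probability at least $1-\kappa$, on each of which a single choice works. Since the law of $Z$ is fixed, the joint convergence in Step 1 persists on each set.

By (a), or by (d) for general initial voltages, each true neuron and its cut-off version lie between the neurons started from reset with inputs $Z+\alpha\chi b^\pm-\alpha p$ and $Z+\alpha\chi b^\pm+\alpha p$. By Lemma 1, the expected gaps in $N_t$ and $U_t/a$, summed over the compact sets, are asymptotically at most $2\kappa$. Closeness in $U_t$ gives closeness in $\Phi_t$ on $\{Z_t>\theta\}$. Letting $\kappa\to0$ finishes the proof. ∎

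If $s$ has a finite limit, again denoted $s$, then $z^\pm=Z+\alpha(\pm sX/2+o(1))$. The proposition applies after conditioning on $X$. From now on $Y$ is the stationary process defined by

$$dY=s\,f'(Z)X\,dt+\sigma(Z,Y)\,dB,\qquad Y=0\text{ at the start of each excursion}. \tag{6}$$

**The crosscorrelation function.** Let $t_i^\pm$ be the spike times. For a continuous, compactly supported bin $\psi$, define

$$CC_t[\psi]=E\sum_{i,j}\mathbf 1\{t\le t_i^+<t+\alpha\}\;\psi\Big(\frac{t_j^--t_i^+}{\alpha}\Big).$$

This is the CCF at time $t$ integrated against $\psi$, with lags and rates in units of $\tau_m$. On this scale the adiabatic CCF is flat, of height $E[f(z^+)f(z^-)]$.

*Theorem 1. Let $\alpha\to0$ and $t\to\infty$ at any relative speed, with $c$ converging and $s$ converging in $[0,\infty]$. If $s\to\infty$, then $CC_t[\psi]-E[f(z^+)f(z^-)]\int\psi\to0$. If the limit $s$ is finite, then*

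$$CC_t[\psi]\to E\Big[f(Z_0)\sum_{n\in\mathbb Z}\psi\big((n+Y_0)T(Z_0)\big);\,Z_0>\theta\Big]. \tag{7}$$

*For every triangular bin $\psi(\Delta)=(1-|\Delta|/w)^+$, $w>0$, the limit (7) is strictly larger than the adiabatic value $E[f(Z_0)^2]\int\psi$.*

*Proof.* Move the observation time to $0$. A neuron whose input there is below threshold has no spikes within $O(\alpha)$ of it, with probability tending to one. A neuron with input $z>\theta$ fires at the times $\alpha T(z)(n-\Phi_0)+o(\alpha)$. By (b) the double sum is uniformly integrable, so it suffices to find the joint limit of the inputs and phases.

If $s\to\infty$, kick $z^+$ while leaving $z^-$ fixed. The squared Cameron–Martin norm of this shift is $O(\alpha^2/(1-c^2))=O(s^{-2})$. Lemma 3 therefore applies with $z^+$ in the role of $Z$, and symmetrically with $z^-$. The two phases become uniform, independent of each other and of the inputs. This gives the flat limit.

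For finite $s$, the events $\{Z_{-n}<\theta\}$, $n\ge1$, cover almost all paths. On each of them apply the proposition to $[-n,0]$. Averaging over the uniform phase $\omega$ gives (7).

For the last claim, put $c_k(z)=E[e^{2\pi ikY_0}\mid Z_0=z]$. By Poisson summation, the excess over the adiabatic value is

$$E\Big[f(Z_0)^2\sum_{k\ne0}\hat\psi\big(2\pi kf(Z_0)\big)\,c_k(Z_0)\Big],$$

where $\hat\psi\ge0$ has only isolated zeros.

The two inputs can be realized as conditionally independent copies given their common part. Hence $E[F(z^+)\overline{F(z^-)}]\ge0$ for every bounded functional $F$. Taking $F=\zeta(z_0)e^{2\pi ik\varphi(v_0,z_0)}$, with $\zeta\in C_c(\theta,\infty)$, and passing to the limit shows that $c_k\ge0$ almost everywhere.

Finally, (4), reversibility and the Green function of the OU process killed at $\theta$ give

$$1-c_1(z)\le2\pi s\,E|X_0|\int_\theta^ze^{x^2/2}\int_x^\infty f'(y)e^{-y^2/2}\,dy\,dx .$$

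This tends to zero as $z\downarrow\theta$. So $c_1>0$ on a set of positive measure, and the excess is positive. ∎

At $s=0$ we have $Y=0$. Equation (7) is then a delta peak at zero lag, with side peaks at the multiples of $T(Z_0)$ averaged over the current. For positive $s$, the law of $Y_0$ determines how these peaks spread.

**The correlation coefficient.** Put $\Delta_t=N_t^+-N_t^-$. The correlation coefficient for long windows is given by

$$1-\rho=\frac D{2V},\qquad D=\lim_{t\to\infty}\frac{E\Delta_t^2}t,\qquad V=\lim_{t\to\infty}\frac{\operatorname{Var}N_t^+}t .$$

The next lemma lets us exchange these limits with $\alpha\to0$.

*Lemma 4. The limits $D$ and $V$ exist, and for $\ell\ge1$,*

$$\Big|\sqrt D-\sqrt{E\Delta_\ell^2/\ell}\Big|\le\frac{C(1+s)}{\sqrt\ell},\qquad\alpha\Big|\sqrt V-\sqrt{\operatorname{Var}N_\ell^+/\ell}\Big|\le\frac C{\sqrt\ell}. \tag{8}$$

*For fixed $t$ and bounded $s$, every moment of $\Delta_t$ is bounded uniformly in $\alpha$.*

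*Proof.* Let $G_t(v,z)$ be the mean count of a neuron started at $(v,z)$. Couple two currents by reflection until they meet, at time $\tau$. Their distance is an OU process killed at zero. If it starts at $d_0$, then

$$E\int_0^\tau|z-z'|\le d_0,\qquad P(\tau>u)\le\frac{Cd_0}{\sqrt{e^{2u}-1}},$$

so $E\tau\le Cd_0$. Using (2) before $\tau$ and (a) afterwards, we obtain, uniformly in $t$,

$$|G_t(v,z)-G_t(v',z')|\le C\big(1+|v-v'|+|z-z'|/\alpha\big). \tag{9}$$

The same bound holds for any input variance in $[1/2,1]$.

Decompose $\Delta_{n\ell}$ into martingale increments over blocks of length $\ell$. The increment for block $j$ is

$$\Delta_{(j+1)\ell}-\Delta_{j\ell}+A_{j+1}-A_j,\qquad A_j=E[\Delta_{n\ell}-\Delta_{j\ell}\mid\mathcal F_{j\ell}].$$

By (9) and (b), $\|A_j\|_2\le C(1+s)$. By (a) and (b), restarting both neurons from reset at $j\ell$ changes their counts by $O(1)$ in $L^2$. Each increment therefore has norm $\|\Delta_\ell\|_2+O(1+s)$.

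By orthogonality, the upper and lower limits of $\|\Delta_t\|_2/\sqrt t$ both satisfy the first bound in (8). Since $\ell$ is arbitrary, they coincide. The same argument for $\alpha(N^+_t-EN^+_t)$ gives the second bound.

For the moments, condition on $X$ and set $J=\frac s2\sup_{u\le t}e^u|X_u|$. By (a), $|\Delta_t|$ is at most the count difference $\bar\Delta_t$ for the inputs $\sqrt{(1+c)/2}\,Z_u\pm\alpha Je^{-u}$. Both are OU processes with the same transition law. By (a), (e) and (9), there is an integer $L\le C(1+J)$ such that, at every stopping time $\tau\le t$,

$$\bar\Delta_t-\bar\Delta_\tau\ge-L,\qquad E[\bar\Delta_t-\bar\Delta_\tau\mid\mathcal F_\tau]\le L .$$

Stopping when $\bar\Delta$ first equals an integer $m\ge1$ gives

$$4L\,P(\bar\Delta_t\ge m+4L)\le E(\bar\Delta_t-m)^+\le2L\,P(\bar\Delta_t\ge m-L).$$

The tail is thus geometric on the scale $5L$, and $J$ has all moments. ∎

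Let $f_k$ be the coefficients of $f$ in orthonormal Hermite polynomials, and write $\operatorname{Var}f=\sum_{k\ge1}f_k^2$. The adiabatic value of $\rho$ is the long-window correlation of the integrated rates $\int f(z^\pm)$:

$$\rho_0(c)=\frac2\Gamma\sum_{k\ge1}\frac{f_k^2c^k}k,\qquad\Gamma=2\sum_{k\ge1}\frac{f_k^2}k .$$

It reaches $1$ with the finite slope $\rho_0'(1)=2\operatorname{Var}f/\Gamma$.

*Theorem 2. Let $\alpha\to0$ with $c<1$. If $s$ converges in $(0,\infty)$, then*

$$\frac{1-\rho}{1-\rho_0(c)}\to1+\frac{S(s)}{2s^2\operatorname{Var}f},\qquad S(s)=s\,E\big[f'(Z_0)X_0\,(1-2\{Y_0\})\big]. \tag{10}$$

*Moreover,*

$$0<S(s)\le s\sqrt{2/\pi}\;Ef'(Z_0),\qquad\liminf_{s\downarrow0}S(s)/s>0 . \tag{11}$$

*The ratio in (10) tends to $1$ if $s\to\infty$, and to infinity if $s\to0$.*

*Proof.* Facts (b) and (c), together with (8), give $\alpha^2V\to\Gamma$. Since $\alpha(1+s)$ is bounded, they also give $\rho\to\rho_0(c_0)$ whenever $c\to c_0$.

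For finite $s$, the proposition, the moment bound and (5) give

$$\lim_{\alpha\to0}E\Delta_\ell^2=s^2E\Big(\int_0^\ell f'(Z)X\Big)^2+E\sum_e\operatorname{Var}(K_e\mid Z,X). \tag{12}$$

For $u>0$, we have $E[f'(Z_0)f'(Z_u)]=\sum_kkf_k^2e^{-(k-1)u}$. Multiplying by $E[X_0X_u]=e^{-u}$ and integrating shows that the first term of (12) is $2s^2\ell\operatorname{Var}f+o(\ell)$.

By (5), the second term is $\ell S(s)+o(\ell)$. Indeed, cutting the first excursion affects $Y_u$ only if $Z>\theta$ throughout $[0,u]$, and this contribution vanishes as $u\to\infty$ by dominated convergence. Hence (8) gives $D\to2s^2\operatorname{Var}f+S(s)$. Since $1-c=\alpha^2s^2/2$, this is (10).

The upper bound in (11) is immediate. For the lower bounds, an integer-valued variable of mean $x$ has variance at least $q(x)$. Stationarity therefore gives

$$S(s)\ge E\sum_{e\subset(0,1)}q(sx_e),\qquad x_e=\int_ef'(Z)X,$$

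where the sum runs over complete excursions. Given $Z$, each $x_e$ is a nondegenerate Gaussian variable, so $S(s)>0$. Fatou's lemma gives $\liminf_{s\downarrow0}S(s)/s\ge E\sum|x_e|>0$.

It remains to treat the two extremes. By Mehler's formula, $\operatorname{Cov}(N_t^+,N_t^-)$ is a power series in $c$ with nonnegative coefficients. So $(1-\rho)/(1-c)$ is nondecreasing in $c$. If $s\to0$, compare with a small fixed $s$ and use (11). If $s\to\infty$ and $c\to1$, compare from above with a large fixed $s$ and from below with a fixed $c$ near $1$. Both bounds approach $\rho_0'(1)$. Subsequences with $c\to c_0<1$ were covered at the start of the proof. ∎

The term $S(s)$ is the variability of the burst size differences that remains after the limiting currents are given. It is positive because a burst contains a whole number of spikes. For small $s$ it is of order $s$ and dominates the rate contribution, which is of order $s^2$.

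Inside the window $1-c\asymp(\tau_m/\tau_s)^2$, the adiabatic theory therefore underestimates spike coincidences and overestimates the count correlation. The first effect has the sign reported in [1]. Those simulations used $\tau_s=2\tau_m$, for which $s\le2\sqrt2$ at every common fraction. Our theorems give no rate of convergence, so a quantitative comparison at such time constants remains to be made.
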